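# Informational cores of pure noise: The hierarchy of complexes in isotropic random Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A complex is a subsystem whose weakest bipartition carries more mutual information than that of any larger subsystem. Kitazono, Kanai and Oizumi showed that complexes are nested and can be found in polynomial time. Here we ask what such a search returns when there is no structure to find. We consider Gaussian systems of $N$ elements whose covariance has uniformly random eigenvectors, a bounded condition number, and a spectrum satisfying a non-degeneracy condition. We prove that, with probability tending to one, the complexes form a single chain. The chain has $(1/2+o(1))k$ members, where $k\asymp\sqrt{N/\log N}$ is an explicit function of the spectrum, and the unique main complex omits $(1+o(1))k$ elements. The proportion of consecutive complexes that differ by $s$ elements converges to $2s^{s-2}e^{-s}/s!$. This law does not depend on the spectrum and has an $s^{-5/2}$ tail. The theorem covers the sample covariance of $n$ independent observations of Gaussian white noise with $N/n\to\gamma<1$, for which the number of complexes is asymptotic to $\sqrt{(1-\gamma)N/(2\log N)}$. It also covers random Gaussian autoregressive networks with gain below $1/2$, including the benchmark of Kitazono et al.

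## Author summary

A search for cores in a recording returns a hierarchy of nested groups. A deep hierarchy, a large central core and a power law all look like evidence of organization. We show that, in large systems, mutually independent Gaussian signals produce all three once their covariance is estimated from data. We also determine the form of this spurious hierarchy, which provides a baseline for interpreting the cores found in real systems.

## 1 Introduction

Complexes were introduced in integrated information theory as a definition of the cores of a stochastic system [2]. Kitazono, Kanai and Oizumi [1] made them computable. For mutual information, they proved that complexes form a nested family and gave an exact polynomial-time algorithm, Hierarchical Partitioning for Complex search (HPC). They timed HPC on random autoregressive networks and applied it to covariances estimated from electrocorticography (ECoG). The approach was later extended to directed graphs [3].

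To interpret the output of such a search, one needs to know what it looks like in a system without organization. We are not aware of any theorem that describes the complexes of a large random Gaussian system. Related results exist for graphs. In a random graph, the edge connectivity typically equals the minimum degree [4], and the size of the $k$-core is known for sparse random graphs [5] and for percolated dense graph sequences [6]. These results do not determine the hierarchy studied here. Mutual information is not a sum over edges, and all the complexes turn out to contain a fraction $1-o(1)$ of the elements.

The closest mechanism comes from the fiber bundle model of fracture [7]. Hemmer and Hansen [8] derived an exponent $5/2$ for its bursts by averaging a Borel distribution along the approach to failure (see [9] for a review). Our last calculation is of the same form, and the idea is theirs. In that model, however, the thresholds are independent and the load is shared equally. In a random Gaussian system, the thresholds and the interactions are nonlinear functions of a single random matrix. Most of our work goes into showing that independent Poisson variables nevertheless emerge.

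In this paper, we determine the shape, depth and shell sizes of the hierarchy for orthogonally invariant covariances that are regular in the sense of Definition 2. The main statement is Theorem 9.

The paper is organized as follows. Sections 2.1–2.3 introduce the model and the basic estimates. Section 2.4 identifies the complexes with stages of a peeling process, and Section 2.5 couples that process to Poisson variables. Section 3 proves the main theorem and applies it to white noise and to autoregressive networks. Section 4 discusses its interpretation and limitations.

## 2 Methods

### 2.1 Outline of important concepts

Let $V=\{1,\dots,N\}$ label the coordinates of a Gaussian vector with covariance $\Sigma$. We write $I(A;B)$ for mutual information in nats.

**Minimum information partition (MIP).** For $|S|\ge2$, let $I_S^{\rm MIP}$ be the minimum of $I(A;S\setminus A)$ over $\emptyset\ne A\subsetneq S$. A minimizing bipartition is a MIP. For single elements, $I^{\rm MIP}_S=0$.

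**Definition 1** (Complex [1, 2]). *A set $S\subseteq V$ is a complex if $I_S^{\rm MIP}>0$ and $I_S^{\rm MIP}>I_T^{\rm MIP}$ for all $T\supsetneq S$.*

A complex is a *main complex* exactly when it contains no other complex [1, Lemma 4].

**Degrees and shells.** The *degree* of $j$ in $S$ is $I(j;S\setminus j)$. It cannot increase when other elements are removed from $S$. If the complexes form a chain, a *shell* is the difference between two consecutive complexes.

### 2.2 Isotropic random systems

Let $\Sigma=O\Lambda O^{\mathsf T}$, where $\Lambda$ is a positive diagonal matrix and $O$ is Haar distributed on the orthogonal group. With $\langle X\rangle=\operatorname{tr}X/N$, define

$$P=\frac{\Lambda}{\langle\Lambda\rangle},\qquad Q=\frac{\Lambda^{-1}}{\langle\Lambda^{-1}\rangle},\qquad M=P+Q-2\,\mathrm{Id},$$

$$\tau=\|P-\mathrm{Id}\|,\qquad \alpha=\langle(Q-\mathrm{Id})^2\rangle,\qquad \beta=\langle M^2\rangle,\qquad \iota=\tfrac12\log\big(\langle\Lambda\rangle\langle\Lambda^{-1}\rangle\big).$$

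**Definition 2** (Regular spectrum). *A sequence $\Lambda=\Lambda_N$ is regular if, for some constant $C_0$, its condition number is at most $C_0$ and $\beta\ge\tau^4/C_0>0$.*

We allow $\tau\to0$, which is needed for long recordings of white noise. Regularity is assumed throughout Section 2, and $N$ is large. Implicit constants may depend on $C_0$. Put

$$L=\log N,\qquad \sigma=\frac{\sqrt{2\beta N}}{\alpha},\qquad k=\frac{\sigma}{\sqrt L}.\tag{1}$$

With $p=P-\mathrm{Id}$, we have $e^{2\iota}=1+\langle p^2P^{-1}\rangle$ and $M=p^2P^{-1}-(1-e^{-2\iota})P^{-1}$. Thus $\beta=O(\tau^2\langle p^2\rangle)$, and regularity gives $\langle p^2\rangle\asymp\tau^2$. It follows that

$$\iota\asymp\alpha\asymp\tau^2=O(1),\qquad \beta\asymp\alpha^2,\qquad \|Q-\mathrm{Id}\|=O(\sqrt\alpha),\qquad \|M\|=O(\alpha).$$

In particular, $\sigma\asymp\sqrt N$ and $k\asymp\sqrt{N/L}$.

Let $o_1,\dots,o_N$ be the rows of $O$, written as column vectors. For $D\subseteq V$, let $U_D$ have columns $o_i$, $i\in D$. For a unit vector $v$ orthogonal to these columns, define

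$$Q_D=Q-QU_D(U_D^{\mathsf T}QU_D)^{-1}U_D^{\mathsf T}Q,\qquad d_D(v)=\frac N\alpha\big(\log v^{\mathsf T}Pv+\log v^{\mathsf T}Q_Dv\big).$$

By the Schur complement formula, the degree of $j$ in $V\setminus D$ is

$$\iota+\frac{\alpha}{2N}\,d_D(o_j).\tag{2}$$

The function $d_D$ depends only on the rows in $D$, and it is non-increasing in $D$. We also write

$$d_j=d_\emptyset(o_j),\qquad y_{ij}=\sqrt{N/\alpha}\;o_i^{\mathsf T}Qo_j,\qquad w_{ij}=y_{ij}^2,\qquad W_j(D)=\sum_{i\in D\setminus j}w_{ij}.$$

### 2.3 Auxiliary estimates

We use two standard results. First, let $v$ be uniform on the unit sphere of an $m$-dimensional space, and let $B$ be a symmetric operator on that space. The Hanson–Wright inequality [10], applied to the traceless part of $B$, gives

$$\Pr\big(|m\,v^{\mathsf T}Bv-\operatorname{tr}B|>u\big)\le2\exp\!\Big(-c\min\Big\{\frac{u^2}{\|B\|_F^2},\frac u{\|B\|}\Big\}\Big)+e^{-cm}.\tag{3}$$

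Second, consider a sum of $N$ independent centered variables with uniformly bounded exponential moments and total variance $\sigma^2\asymp N$. By Cramér's theorem [11], it is at most $-z\sigma$ with probability $\Phi(-z)\big(1+O((1+z^3)/\sqrt N)\big)$, uniformly for $0\le z\le L$.

**Lemma 3.** *With probability $1-O(N^{-5})$, the following statements hold.*

*(a) Let $X$ be any of*
$$\frac{P-\mathrm{Id}}{\sqrt\alpha},\quad \frac{Q-\mathrm{Id}}{\sqrt\alpha},\quad \frac M\alpha,\quad \frac{(Q-\mathrm{Id})^2}\alpha-\mathrm{Id},\quad \frac{M^2-\beta\,\mathrm{Id}}{\alpha^2}.$$
*Then $o_i^{\mathsf T}Xo_j=O(\sqrt{L/N})$ for all $i,j$, and $\|U_J^{\mathsf T}XU_J\|\le N^{-1/10}$ whenever $|J|\le2N^{3/5}$.*

*(b) For every $D$ with $|D|\le N^{3/5}$, all but $O(L^4)$ labels $j$ satisfy $\big|W_j(D)-|D|\big|\le(|D|+k)/L$.*

*(c) For every list of $O(k)$ distinct labels, all but $O(L^5)$ labels $j$ satisfy $W_j(Z)=|Z|+O(k/L)$ simultaneously for all segments $Z$ of the list.*

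*Proof.* (a) Each $X$ is traceless and has bounded norm. Every fixed unit combination of rows is uniform on the sphere. Eq (3) and polarization give the entrywise bound. For the operator bound, take a $1/4$-net for each $J$. There are $\exp(O(N^{3/5}L))$ net points in total, and each fails with probability $O(\exp(-cN^{4/5}))$.

(b) Suppose that (a) holds and that a set $Y$ of $r=\lceil L^4\rceil$ labels violates the bound for $D$. Put $D'=D\setminus Y$. Since $w_{ij}=O(L)$ for $i\ne j$, every $j\in Y$ satisfies

$$\big|W_j(D')-|D'|\big|>\frac{|D'|+k}{2L}.\tag{4}$$

Fix disjoint $D'$ and $Y$. Reveal the rows of $D'$, and then those of $Y$ one at a time, stopping if the revealed rows violate (a). The next row $o_j$ is uniform on the unit sphere of the orthogonal complement of the revealed rows. This complement has dimension $N-O(N^{3/5})$.

Let $b_i$ be the projection of $(Q-\mathrm{Id})o_i$ onto this complement. Then $W_j(D')=No_j^{\mathsf T}Bo_j$, where $B=\alpha^{-1}\sum_{i\in D'}b_ib_i^{\mathsf T}$. By (a), $|b_i|^2=\alpha(1+O(N^{-1/10}))$. Hence

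$$\operatorname{tr}B=|D'|(1+O(N^{-1/10})),\qquad \|B\|=O(1),\qquad \|B\|_F^2=O(|D'|).$$

By Eq (3), the conditional probability of Eq (4) is at most $3\exp(-c(|D'|+k)/L^2)$. All $r$ inequalities therefore hold with probability at most $3^r\exp(-c(|D'|+k)L^2)$. There are at most $N^{|D'|+r}$ pairs $(D',Y)$ of given sizes, so a union bound proves (b).

(c) Apply (b) to the whole list and to the $O(L)$ initial segments whose lengths are multiples of $\lfloor k/L\rfloor$. Then use the monotonicity of $W_j$ and take differences. □

Put $e_D(v)=v^{\mathsf T}(Q-Q_D)v$. For $|D|\le N^{3/5}$ and $j\notin D$, part (a) gives

$$e_D(o_j)=(1+o(1))\frac\alpha NW_j(D),\qquad d_D(o_j)=d_j-(1+o(1))W_j(D).\tag{5}$$

Thus, removing an element lowers a typical rescaled degree by about one. We next count the small initial degrees.

**Lemma 4.** *Let $\nu(a)=\#\{j:d_j\le a\}$ and $G(a)=N\Phi(a/\sigma)$. With probability $1-O(N^{-1/5})$, we have $\nu(a)=(1+o(1))G(a)$ uniformly over $N^{2/5}\le G(a)\le N^{4/5}$. Also $\mathbb E\,\nu(a)=(1+o(1))G(a)$ in this range.*

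*Proof.* Generate $o_1,o_2$ from independent standard Gaussian vectors $g_1,g_2$ by Gram–Schmidt. Expanding the logarithms and using Lemma 3(a) gives

$$d_j=\frac N\alpha\,o_j^{\mathsf T}Mo_j+O(L).\tag{6}$$

With probability $1-O(N^{-5})$, both $g_2^{\mathsf T}o_1$ and $g_2^{\mathsf T}Mo_1/\alpha$ are $O(\sqrt L)$, and both $|g_j|^2-N$ and $g_j^{\mathsf T}Mg_j/\alpha$ are $O(\sqrt{NL})$. Hence $d_j=g_j^{\mathsf T}Mg_j/\alpha+O(L)$ for $j=1,2$.

These two quadratic forms are independent and centered, with variance $\sigma^2$. Apply Cramér's theorem, noting that a shift of $O(L)$ changes $G$ by a factor $1+O(L^{3/2}/\sqrt N)$. We obtain

$$\mathbb E\,\nu(a)=G(a)(1+O(N^{-2/5})),\qquad \operatorname{Var}\nu(a)=O(G(a)^2N^{-2/5}).$$

Use Chebyshev's inequality with relative error $1/L$ at $O(L^2)$ points whose consecutive $G$-values have ratio at most $1+1/L$. Monotonicity covers the remaining points. □

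Define $a_*$ by $G(a_*)=k$, so that $a_*=-(1+o(1))\sigma\sqrt L$. At $a=-z\sigma$, the logarithmic derivative of $G$ is $(1+o(1))z/\sigma$ as $z\to\infty$. It is $(1+o(1))/k$ within $O(k)$ of $a_*$, and it is at least $1/(2k)$ while $G\le N^{4/5}$. Lemma 4 therefore gives

$$\nu(a_*+yk)=ke^y+o(k)\quad\text{uniformly for } y\le y_0,\ \text{for each fixed } y_0,\tag{7}$$

$$\nu(a_*+yk)\ge\tfrac12\min\{ke^{y/2},N^{4/5}\}\quad\text{for all } y\ge0.\tag{8}$$

Ties have probability zero. Indeed, for $|D|\le N-3$ and $j\ne j'$, the equation $d_D(o_j)=d_D(o_{j'})$ is algebraic in $O$ and unaffected by changing the signs of rows. It therefore holds either on a null set or identically. In the second case, $d_D$ is constant on the unit sphere of the complement $H$ of the rows in $D$. Then $(v^{\mathsf T}Pv)(v^{\mathsf T}Q_Dv)$ is a multiple of $|v|^4$ on $H$. By unique factorization, $v^{\mathsf T}Pv$ is a multiple of $|v|^2$ on every such $H$, which contradicts $\tau>0$.

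Let $\mathcal E$ be the event that Lemmas 3 and 4 hold and there are no such ties. Then $\Pr(\mathcal E^c)=O(N^{-1/5})$. All error terms stated on $\mathcal E$ are deterministic and uniform.

### 2.4 Peeling and complexes

We use the standard peeling procedure for graph cores [12]. It maintains a removed set, a queue and a threshold. Initially, the removed set $D_0$ and the queue are empty. Step $l=0,\dots,N-1$ is as follows.

1. If the queue is empty, call $l$ a *start*. Set the threshold to $\min_{j\notin D_l}d_{D_l}(o_j)$ and put the minimizers in the queue.
2. Let $t_l$ be the current threshold, and let $R_l$ be the union of $D_l$ and the queue.
3. Remove the first element $i_l$ of the queue and set $D_{l+1}=D_l\cup\{i_l\}$. Append, in order of label, all $j\notin R_l$ with $d_{D_{l+1}}(o_j)\le t_l$. Let $\xi_l$ be their number.

The threshold increases strictly from one start to the next, and

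$$R_l=D_l\cup\{j\notin D_l:d_{D_l}(o_j)\le t_l\}.$$

**Lemma 5.** *On $\mathcal E$, uniformly for $l\le k$,*

$$\exp\big((t_l+l-a_*)/k\big)=l/k+o(1).\tag{9}$$

*The last start occurs at $l=k+o(k)$, with threshold $a_*-k+o(k)$.*

*Proof.* First let $l\le100k$. Each $j\in R_l$ entered the queue with $d_{D'}(o_j)\le t_l$ for some $D'\subseteq D_l\setminus j$. Eq (5) and Lemma 3(b) show that, with $O(L^4)$ exceptions,

$$j\in R_l\ \Rightarrow\ d_j\le t_l+l+o(k),\qquad d_j\le t_l+l-o(k)\ \Rightarrow\ j\in R_l.\tag{10}$$

Put $\theta_l=\exp((t_l-a_*)/k)$. At a start, $|R_l|=l+1$, so Eqs (7) and (10) give $\theta_l=O(1)$. Since $\theta_l$ is constant between starts, this bound holds for all $l\le100k$. The same equations now give

$$|R_l|/k=\theta_le^{l/k}+o(1).$$

Let $f(x)=xe^{-x}$. As $|R_l|\ge l$, we have $\theta_l\ge f(l/k)-o(1)$, and $\theta_l=f(l/k)+o(1)$ at starts.

For $l\le k$, let $l'\le l$ be the latest start. Since $f$ increases on $[0,1]$,

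$$\theta_l=f(l'/k)+o(1)\le f(l/k)+o(1).$$

This proves Eq (9). Taking $l=\lfloor k\rfloor$ shows that there is a start at $k-o(k)$, and that $\theta_l\ge e^{-1}-o(1)$ from then on. The function $f$ has its unique maximum $e^{-1}$ at $1$. Hence any start in $[k,100k]$ occurs at $k+o(k)$, and has $\theta_l=e^{-1}+o(1)$.

It remains to exclude starts $l>100k$, for which $t_l\ge a_*-2k$. If $l\le N^{3/5}$, all but $O(L^4)$ labels with $d_j\le a_*-2k+l/2$ lie in $R_l$. Eq (8) gives

$$l+1\ge\tfrac12\min\{ke^{l/(4k)-1},N^{4/5}\}-O(L^4),$$

which is impossible.

If $l>N^{3/5}$, apply Lemma 3(b) to the first $\lfloor N^{3/5}\rfloor$ removed elements. All initial degrees satisfy $d_j=O(\sqrt{NL})$, so these removals put all but $O(L^4)$ labels below the threshold. Thus $|V\setminus D_l|=O(L^4)$. By Lemma 3(a), every degree in a set this small is $o(\alpha)$. But by Eq (2), its minimum degree is at least $\iota+\alpha(a_*-2k)/(2N)=(1-o(1))\iota$. This is a contradiction. □

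Peeling examines only cuts that separate a single element. The next lemma shows that this suffices.

**Lemma 6.** *On $\mathcal E$, if $|D|\le2k$, then every MIP of $V\setminus D$ separates a single element, and $I^{\rm MIP}_{V\setminus D}=(1+o(1))\iota$.*

*Proof.* Let $(A,B)$ partition $V\setminus D$, with $|A|\le|B|$. We have

$$2I(A;B)=2\iota|A|+\log\det(U_A^{\mathsf T}PU_A)+\log\det(U_A^{\mathsf T}Q_DU_A).$$

Suppose that $|A|\le N^{3/5}$. By Lemma 3(a), $\|U_A^{\mathsf T}(Q-Q_D)U_A\|=O(\alpha N^{-1/5})$. The two log-determinants therefore sum to $\operatorname{tr}(U_A^{\mathsf T}MU_A)+O(|A|\alpha N^{-1/5})=o(\alpha|A|)$. Thus

$$I(A;B)=(1+o(1))\,\iota|A|.\tag{11}$$

Now suppose that $|A|>N^{3/5}$. Apply Lemma 3(b) to a subset of $A$ of size $\lfloor N^{3/5}\rfloor$. Since $|V\setminus A|\ge N/2$,

$$\sum_{i\in A,\,j\notin A}(o_i^{\mathsf T}Qo_j)^2\ge c\alpha N^{3/5}.$$

By Jacobi's determinant identity, $I(A;V\setminus A)$ is unchanged when $\Sigma$ is replaced by $\Sigma^{-1}$, which is proportional to $OQO^{\mathsf T}$. Gaussian mutual information is at least half the sum of the squared canonical correlations. The bounded condition number then gives $I(A;V\setminus A)\ge c'\alpha N^{3/5}$.

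Eq (11), applied with no removed elements, gives $I(D;V\setminus D)=O(\alpha k)$. By the chain rule,

$$I(A;B)\ge I(A;V\setminus A)-I(D;V\setminus D)\gg\iota.$$

Hence the minimum is attained only when $|A|=1$. □

**Proposition 7.** *On $\mathcal E$, the complexes are exactly the sets $V\setminus D_l$ for which $l$ is a start.*

*Proof.* Call these sets $S_1\supsetneq\dots\supsetneq S_K$. By Lemmas 5 and 6, $I^{\rm MIP}_{S_m}$ is the minimum degree of $S_m$. These values are positive and strictly increasing in $m$.

For any $T$ with $|T|\ge2$, take the largest $m$ with $T\subseteq S_m$. The first element $j$ of $T$ to be removed is removed at the $m$th threshold, while all of $T$ is present. Monotonicity of degrees gives

$$I_T^{\rm MIP}\le I(j;T\setminus j)\le I_{S_m}^{\rm MIP}.$$

So $T$ is not a complex unless $T=S_m$. Conversely, a proper superset of $S_m$ is not contained in $S_m$, and the same bound shows that it has a strictly smaller value than $S_m$. □

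### 2.5 Poisson approximation of the peeling process

Eq (7) counts degrees in intervals of length comparable to $k$, whereas $\xi_l$ depends on intervals of length comparable to one. To pass between these scales, we rotate rows that have not yet entered the queue. Such rotations preserve both Haar measure and the history of the process. Below, $o_P$ denotes convergence in probability.

**Proposition 8.** *On an extended probability space, there are independent variables $\zeta_l\sim\mathrm{Poisson}(l/k)$, $0\le l<k$, such that*

$$\sum_{l<k}|\xi_l-\zeta_l|=o_P(k).$$

*Proof.* Fix a small $\eta>0$, and put $\Delta=\eta^4k$ and $\phi_0=\eta^2/\sqrt L$. Implicit $O$-constants do not depend on $\eta$, and $N$ is large in terms of $\eta$. Pair the labels as $\{1,2\},\{3,4\},\dots$, and denote the partner of $j$ by $j'$.

**Step 1: Exceptional labels.** Call $j$ *low* if $d_j\le a_*+k$. On $\mathcal E$ there are $O(k)$ low labels. A low label is *bad* if it has no partner, or if

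$$d_{j'}\le a_*/2\qquad\text{or}\qquad \frac N\alpha|o_j^{\mathsf T}Mo_{j'}|<\eta\sqrt N.$$

Let $\mathcal B$ be the set of bad labels.

Given $o_j$, the row $o_{j'}$ is uniform on the sphere of $o_j^\perp$. If $o_j$ satisfies the entrywise bounds of Lemma 3(a), the projection of $Mo_j$ onto $o_j^\perp$ has length $\asymp\alpha$. The second condition then has conditional probability $O(\eta)$. By Eqs (3) and (6), the first contributes $o(1)$. Lemma 4 now gives

$$\mathbb E\big[|\mathcal B|\mathbf 1_{\mathcal E}\big]=O(\eta k).\tag{12}$$

Apply Lemma 3(c) to three lists: the first $\lceil k\rceil$ removed labels, the low labels sorted by $d_j$, and the bad labels sorted by $d_j$. Let $\mathcal X$ consist of all exceptions and their partners. Then $|\mathcal X|=O(L^5)$.

**Step 2: Conditional independence.** Fix $l<k$, and abbreviate $D=D_l$, $t=t_l$ and $i=i_l$. Define

$$h(v)=d_D(v)-t,\qquad \delta(v)=d_D(v)-d_{D\cup\{i\}}(v).$$

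Then $\xi_l$ counts the labels $j\notin R_l$ with $h(o_j)\le\delta(o_j)$.

Call $j$ *active* if $j,j'\notin R_l$ and $h(o_j)<\Delta<h(o_{j'})$. Put $v_j(\phi)=o_j\cos\phi+o_{j'}\sin\phi$. Rotating the pair by $\phi$ replaces its rows by $v_j(\phi)$ and $v_j(\phi+\pi/2)$. The *arc* of an active $j$ is the connected component of $0$ in

$$\{\phi:\ 0<h(v_j(\phi))<\Delta<h(v_j(\phi+\pi/2))\}.$$

Let $\mathcal F_l$ be generated by $R_l$ and its rows. These data determine the history before the removal of $i$. Let $\mathcal G_l$ additionally record the active labels, all rows outside the active pairs, and each arc as a set of pairs of rows.

Rotating active pairs within their arcs changes none of these data. Indeed, the rotated rows stay above $t$ for $d_D$. By monotonicity, they are also above every earlier threshold at every earlier step.

For a fixed set of pairs, these rotations form a torus that acts freely and preserves Haar measure. Conditional on an orbit, $O$ is uniform on that orbit. Conditioning further on $\mathcal G_l$, when the active pairs are this set, restricts it to a product of arcs. Thus, *given $\mathcal G_l$, the positions on the arcs are independent and uniform*.

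Call an active label *smooth* if:

- its arc has length at most $2\phi_0$;
- $h$ maps the arc monotonically onto $(0,\Delta)$;
- $\max|h'|\le(1+C_1\eta)\min|h'|$ on the arc.

Here derivatives are in $\phi$, and $C_1$ is a sufficiently large constant. Smoothness is $\mathcal G_l$-measurable.

Let $\xi_l'\le\xi_l$ count the smooth labels that join the queue when $i$ is removed. Given $\mathcal G_l$, this is a sum of independent Bernoulli variables. Their parameters $p_j$ satisfy

$$(1-O(\eta))\,\min\{1,\min\delta/\Delta\}\le p_j\le(1+O(\eta))\,\max\delta/\Delta,\tag{13}$$

where the extrema of $\delta$ are taken over the arc. Put $\lambda_l=\sum_jp_j$.

**Step 3: Most labels near the threshold are smooth.** Work on $\mathcal E$. We claim that $j$ is smooth whenever $j\notin R_l\cup\mathcal B\cup\mathcal X$ and $h(o_j)<\Delta$.

Eqs (5) and (9) show that $j$ is low. Since it is not bad, $d_{j'}>a_*/2$. Also $W_{j'}(D)\le l+o(k)$ and $t\le a_*+o(k)$. Hence $j'\notin R_l$ and $h(o_{j'})\ge c\sqrt{NL}$.

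On the circle $v=v_j(\phi)$, the forms $v^{\mathsf T}(P-\mathrm{Id})v$ and $v^{\mathsf T}(Q-\mathrm{Id})v$ are $O(\sqrt{\alpha L/N})$. The positive semidefinite form $e_D(v)$ is $O(\alpha k/N)$ by Eq (5). All three are trigonometric polynomials of degree two, so their derivatives obey the same bounds. Differentiating the definition of $d_D$ gives

$$h'(\phi)=q'(\phi)+O(k),\qquad\text{where } q(\phi)=\frac N\alpha v^{\mathsf T}Mv.$$

We have $|q'(0)|\ge2\eta\sqrt N$, and $q',q''=O(\sqrt{NL})$ everywhere. Therefore

$$h'(\phi)=q'(0)(1+O(\eta))\qquad\text{for }|\phi|\le\phi_0.$$

In each direction, $h$ changes over this range by at least $\eta^3\sqrt{N/L}$, which exceeds $\Delta$ for small $\eta$. The value of $h$ at the partner changes by only $O(\sqrt N)$, so it stays above $\Delta$. This proves the claim.

Next, the rank-one update of $Q_D$ gives

$$\delta(v)=-\frac N\alpha\log\Big(1-\frac{(v^{\mathsf T}Q_Do_i)^2}{(v^{\mathsf T}Q_Dv)(o_i^{\mathsf T}Q_Do_i)}\Big).$$

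For $v=o_j$ with $j\notin R_l$, or for $v$ on the circle of an active pair, the denominator is $1+o(1)$. By Cauchy–Schwarz,

$$|v^{\mathsf T}(Q-Q_D)o_i|\le\sqrt{e_D(v)e_D(o_i)}.$$

The right side is always $O(\alpha kL/N)$, because all weights are $O(L)$. Consequently $\delta(v)=O(L)$.

If $i,j\notin\mathcal X$, the right side is $O(\alpha k/N)=o(\sqrt{\alpha/N})$. On the arc of a smooth $j$, we then have

$$\sqrt{N/\alpha}\;v^{\mathsf T}Q_Do_i=y_{ij}\cos\phi+y_{ij'}\sin\phi+o(1)=(1+o(1))y_{ij}+O(\eta^2).$$

Combining these estimates with Eq (13), we obtain, for smooth $j$,

$$p_j=O(L/\Delta)\ \text{ always},\qquad p_j=\frac{w_{ij}+O(\eta)(1+w_{ij})}\Delta\ \text{ if } i,j\notin\mathcal X.\tag{14}$$

A label counted by $\xi_l$ has $h(o_j)=O(L)<\Delta$. Each label joins the queue only once, so the claim also gives

$$\sum_{l<k}(\xi_l-\xi_l')\le|\mathcal B|+|\mathcal X|.\tag{15}$$

**Step 4: The conditional means.** Still on $\mathcal E$, let $Z^\pm$ consist of the labels with

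$$t+l\mp\varepsilon k<d_j<t+l+\Delta\pm\varepsilon k,$$

where $\varepsilon\to0$ slowly enough to dominate the errors in Eqs (5) and (10). Outside $\mathcal X$, every smooth label lies in $Z^+$, and by Step 3 every label in $Z^-\setminus\mathcal B$ is smooth. Eqs (7) and (9) give

$$|Z^\pm|=(l/k+O(\eta))\Delta.$$

In particular, Eq (14) yields $\lambda_l=O(L)$ and $\sum_jp_j^2=o(1)$.

Put $b_l=|Z^-\cap\mathcal B|$. If $i\notin\mathcal X$, then $W_i(Z^\pm)=|Z^\pm|+o(k)$ and $W_i(Z^-\cap\mathcal B)=b_l+o(k)$. The labels in $\mathcal X$ contribute only $O(L^6)$ to these sums. Eq (14) therefore gives

$$\lambda_l=l/k+O(\eta+b_l/\Delta).$$

The quantity $t_l+l$ increases by at least one per step. A label thus belongs to $Z^-$ for at most $\Delta+1$ steps, and $\sum_lb_l\le(\Delta+1)|\mathcal B|$. There are only $O(L^5)$ steps with $i_l\in\mathcal X$. Hence

$$\sum_{l<k}\Big(|\lambda_l-l/k|+\sum_jp_j^2\Big)=O(\eta k+|\mathcal B|).\tag{16}$$

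**Step 5: Coupling.** Put $\Theta=\lceil L^2\rceil$. Let $\rho_l$ be the transportation distance, for the cost $\min\{|a-b|,\Theta\}$, between $\mathrm{Poisson}(l/k)$ and the law of $\xi_l$ given $\mathcal F_l$.

A $\mathrm{Bernoulli}(p)$ variable and a $\mathrm{Poisson}(p)$ variable can be coupled with mean distance at most $p^2$. Since $\mathcal F_l\subseteq\mathcal G_l$, convexity gives

$$\mathbb E\rho_l\le\mathbb E\min\{\xi_l-\xi_l',\Theta\}+\mathbb E\min\Big\{|\lambda_l-l/k|+\sum_jp_j^2,\ \Theta\Big\}.$$

By Eqs (12), (15) and (16),

$$\sum_{l<k}\mathbb E\rho_l=O(\eta k)+O(k\Theta N^{-1/5}).$$

The left side does not depend on $\eta$, so it is $o(k)$.

Choose optimal couplings successively along the filtration $(\mathcal F_l)$, using independent auxiliary randomness. Each $\zeta_l$ is then Poisson given the past, so the $\zeta_l$ are independent. Moreover,

$$\mathbb E\sum_{l<k}\min\{|\xi_l-\zeta_l|,\Theta\}=o(k).$$

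Finally, we remove the truncation. Since $\lambda_l=O(L)$ on $\mathcal E$, Chernoff's bound shows that all $\xi_l'$ and $\zeta_l$ are at most $\Theta$ with probability tending to one. When this holds and $\mathcal E$ occurs, the truncation loses at most $\sum_l(\xi_l-\Theta)_+\le|\mathcal B|+|\mathcal X|$. By Eq (12) and the arbitrariness of $\eta$, the loss is $o_P(k)$. □

## 3 Results

### 3.1 The hierarchy of an isotropic system

**Theorem 9.** *Let $\Sigma=O\Lambda O^{\mathsf T}$, with $O$ Haar distributed and $\Lambda$ regular, and let*

$$k=\frac1\alpha\sqrt{\frac{2\beta N}{\log N}}.$$

*With probability tending to one, the complexes form a chain $V=S_1\supsetneq\dots\supsetneq S_K$, and each has a MIP that separates a single element. Furthermore:*

*(a) The unique main complex satisfies*
$$|V\setminus S_K|=(1+o_P(1))k,\qquad I^{\rm MIP}_{S_K}=\iota-(1+o_P(1))\sqrt{\frac{\beta\log N}{2N}}.$$

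*(b) For each fixed $x\in[0,1]$, the number of complexes omitting at most $xk$ elements is $(x-x^2/2+o_P(1))k$. The total number is $K=(1/2+o_P(1))k$.*

*(c) For each fixed $s\ge1$, the proportion of shells with $s$ elements converges in probability to*
$$\pi_s=\frac{2s^{s-2}e^{-s}}{s!}.$$

*Proof.* The chain structure and (a) follow from Lemmas 5 and 6, Proposition 7 and Eq (2). By Lemma 5, only $o(k)$ starts occur after step $k$. It therefore suffices to count starts, and gaps between starts, up to step $k$.

Each of these starts puts exactly one element in the queue. They are thus the first hitting times of $0,-1,-2,\dots$ by the walk $\sum_{r<l}(\xi_r-1)$.

Increasing one increment by one deletes the next such hitting time, if there is one, and leaves the other times unchanged. It changes the number of starts in any interval, and the number of gaps of any given size, by $O(1)$. By Proposition 8, we may replace $\xi$ by $\zeta$ at a total cost of $o_P(k)$.

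Kolmogorov's inequality gives, uniformly for $l\le k$,

$$\sum_{r<l}(\zeta_r-1)=\frac{l^2}{2k}-l+O_P(\sqrt k).$$

The number of starts up to $xk$ is one minus the minimum of this walk up to $xk$. This proves (b).

For (c), let $E_l$ be the event that the walk with increments $\zeta_l-1,\zeta_{l+1}-1,\dots$ first reaches $-1$ after exactly $s$ steps. These $s$ Poisson means equal $l/k+O(1/k)$ for fixed $s$. The hitting time theorem [13] gives the Borel probability

$$\Pr(E_l)=B_s(l/k)+O(1/k),\qquad B_s(x)=\frac{e^{-sx}(sx)^{s-1}}{s!}.$$

Whether $l$ is a start depends only on earlier increments. Hence the bounded variables

$$\mathbf 1\{l\text{ is a start}\}\,\big(\mathbf 1_{E_l}-\Pr(E_l)\big)$$

are centered, and they are uncorrelated at distances of at least $s$. Their sum is $O_P(\sqrt k)$. Together with (b), this shows that the number of shells of size $s$, divided by $k$, converges in probability to

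$$\int_0^1(1-x)B_s(x)\,dx=\frac{s^{s-1}}{s!}\Big[\frac{x^se^{-sx}}s\Big]_0^1=\frac{s^{s-2}e^{-s}}{s!}.$$

Division by $K/k\to1/2$ proves (c). □

In the limit, a proportion $2/e\approx0.736$ of the shells are single elements. Stirling's formula gives $\pi_s\sim\sqrt{2/\pi}\,s^{-5/2}$ as $s\to\infty$.

Any orthogonally invariant random covariance has the law of $O\Lambda O^{\mathsf T}$ with $O$ Haar distributed and independent of $\Lambda$. By conditioning on $\Lambda$, Theorem 9 applies whenever the regularity bounds hold, for a fixed $C_0$, with probability tending to one.

### 3.2 An application to white noise

A system of independent elements has no complexes. Its estimated covariance behaves very differently.

**Corollary 10.** *Let $\Sigma$ be the sample covariance of $n$ independent observations of $N$ independent non-degenerate Gaussian variables. If $N\to\infty$ and $N/n\to\gamma\in[0,1)$, then Theorem 9 applies after the coordinates are rescaled to unit population variance, and*

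$$K=(1+o_P(1))\sqrt{\frac{(1-\gamma)N}{2\log N}},\qquad |V\setminus S_K|=(2+o_P(1))K.$$

*Proof.* Rescaling coordinates does not change mutual information. After rescaling, $\Sigma$ is a Wishart matrix and is orthogonally invariant.

For $\gamma>0$, its extreme eigenvalues converge to $(1\pm\sqrt\gamma)^2$, and its spectral distribution converges to the Marchenko–Pastur law [14]. The moments of orders $1,2,-1,-2$ converge to $1$, $1+\gamma$, $(1-\gamma)^{-1}$ and $(1-\gamma)^{-3}$, respectively. Thus

$$\alpha\to\frac\gamma{1-\gamma},\qquad \beta\to\gamma+\frac\gamma{1-\gamma}-2\gamma=\frac{\gamma^2}{1-\gamma}.$$

For $\gamma=0$, write $P-\mathrm{Id}=\sqrt{N/n}\,Y$. Then $\|Y\|\le3$ with probability tending to one [15], and the spectral distribution of $Y$ converges to the standard semicircle law [16]. Expanding $Q$ gives

$$\alpha\sim\frac Nn,\qquad M=\frac Nn\big(Y^2-\langle Y^2\rangle\mathrm{Id}\big)+O\big((N/n)^{3/2}\big).$$

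The second and fourth semicircle moments are $1$ and $2$, so $\beta\sim(N/n)^2$.

In both cases the spectrum is regular with probability tending to one, and $\beta/\alpha^2\to1-\gamma$. □

### 3.3 An application to random autoregressive networks

Consider the model $\boldsymbol x'=\Gamma\boldsymbol x+\boldsymbol\epsilon$. The entries of $\Gamma$ are independent $\mathcal N(0,g^2/N)$ variables, and the noise is Gaussian with covariance proportional to the identity. The benchmark of [1, Section 3.2] is the case $g=0.1$.

**Corollary 11.** *For fixed $0<g<1/2$, the model is stable with probability tending to one, and Theorem 9 applies to its stationary covariance. For $g\le1/4$,*

$$K=\big(1+O(g^2)+o_P(1)\big)\sqrt{N/\log N}.$$

*Proof.* We have $\|\Gamma\|\to2g<1$ [14]. Up to scale, the stationary covariance is $\Sigma=\sum_{r\ge0}\Gamma^r(\Gamma^{\mathsf T})^r$, which is orthogonally invariant. With probability tending to one, $\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$ for a constant $C$. The identity $\Sigma-\mathrm{Id}=\Gamma\Sigma\Gamma^{\mathsf T}$ then gives

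$$\Gamma\Gamma^{\mathsf T}\preceq\Sigma-\mathrm{Id}\preceq C\,\Gamma\Gamma^{\mathsf T}.$$

The limiting spectral density of $\Gamma\Gamma^{\mathsf T}$ is positive on $(0,4g^2)$. Choose three small values $u$ for which the intervals $[u,2Cu]$ are disjoint. Comparing ordered eigenvalues shows that each interval contains a proportion of the eigenvalues of $\Sigma-\mathrm{Id}$ bounded away from zero.

The eigenvalues of $M$ are obtained from those of $\Sigma$ by a function whose second derivative is bounded below by a positive constant. Such a function cannot be arbitrarily small at three separated points. Hence $\beta$ is bounded below, and the spectrum is regular.

For $g\le1/4$, write $\Sigma=\mathrm{Id}+g^2Y+O(g^4)$, where $Y=\Gamma\Gamma^{\mathsf T}/g^2$. The limiting second and fourth central moments of the spectrum of $Y$ are $1$ and $3$. The same expansion as in Corollary 10 gives $\beta/\alpha^2=2+O(g^2)+o_P(1)$. Substitution in Theorem 9(b) completes the proof. □

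## 4 Discussion

We have determined the hierarchy of complexes in regular isotropic Gaussian systems. The spectrum enters the combinatorial description only through the scale $k$. The chain structure, the limiting ratio of two between omitted elements and complexes, and the shell distribution are the same throughout this class.

Several apparent signs of organization therefore occur in pure noise. The hierarchy becomes arbitrarily deep as $N$ grows, however fast the number of observations increases. Its limiting shell distribution has a power-law tail. In addition, the main complexes from two independent noise recordings share a fraction $1-o(1)$ of their elements. A large overlap between time windows is consequently not, by itself, evidence of a stable core.

The theorem also identifies features that this baseline lacks. With probability tending to one, it has no disjoint complexes and no small complexes. The small, disjoint main complexes found in the ECoG data of [1] are thus qualitatively different from the baseline, although they seemed less informative in that analysis than the larger complexes.

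Our results are asymptotic, and we have not proved convergence rates for the counts. They do not supply a calibrated test for a few dozen channels. Corollary 10 also assumes independent observations and $\gamma<1$. Extensions to temporally correlated noise, to unbounded condition numbers and to ensembles without orthogonal invariance remain open.
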